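# Short Proofs for Learning Sublanguages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber introduced several models of learning in the limit in which a learner that sees only part of a language must produce a suitable extension of that part. Their main result separates these models. A short, self-contained proof of the five separations is given. It needs no self-describing languages, no recursion theorem and no learning with anomalies, and its only auxiliary tool is the classical locking argument. The same tool and a counting learner give their characterization of **ResAllSubEx** for indexed families, and show that two of its four conditions are redundant.

## 1 Introduction

In Gold's model of learning in the limit [Gol67], every element of the target language is eventually presented to the learner. If some elements never appear, exact identification may be impossible, but one can still ask for a description that includes the available data and is not too general. Jain and Kinber [JK08] made this precise in three ways. Given a part of a language from the class being learnt, the learner has to find an extension of this part that lies within

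(1) every language of the class containing the part (**Sub**);

(2) some minimal such language (**MWSub**);

(3) some such language (**WSub**).

The requirement may be imposed for all parts (**All**) or only for infinite ones (**Inf**). Convergence may be syntactic (**Ex**) or semantic (**Bc**). The extension may also be required to belong to the class (**Res**).

The main result of [JK08], stated there as Theorems 10–13 and 16, is that each of these choices affects what can be learnt. We give a simpler proof of all five separations (Theorem 5). The only earlier proofs known to us are those of Jain and Kinber, and ours differ from them as follows.

- Their Theorem 10 uses self-describing functions, and its negative half is referred to an adaptation of the proof of Theorem 23 in [JKW04]. We defeat each learner by including or omitting a single point.
- Their Theorems 11 and 12 have separate proofs. The second diagonalizes over all learners, using an impossibility result for learning with one anomaly. We obtain both from one explicit family and one argument.
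- Their Theorem 13 applies the recursion theorem twice. We keep their diagonalization and replace the self-reference by a numerical label.
- Their Theorem 16 combines the recursion theorem, an approximation of stabilizing sequences, and padding. We observe that a textbook class is already a witness.

We also give a shorter proof of their characterization of **ResAllSubEx** (Theorem 6).

Several ingredients come from earlier work. The locking argument is due to Blum and Blum [BB75], and its use to force overgeneralization goes back to [Gol67]. Choosing between two languages for each learner appears in the proof of Theorem 29 of [JK08]. There the two languages share one point, whereas ours share all but one. Our common argument for their Theorems 11 and 12 follows their proof of Theorem 11. The textbook class, and the proof that it is not in **TxtEx**, are taken from [OSW86].

Kobayashi and Yokomori [KY95] had already connected the learning of least extensions with closure under infinite intersections, in a setting where every input must be extended. Theorem 6 is close to their results. Comparing consistent hypotheses on a growing initial segment is also a familiar device; see, for example, [KM24]. More recently, Kleinberg and Wei [KW25] gave a topological characterization of identification from infinite parts of a language, for arbitrary countable classes. None of these results is used below.

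## 2 Notation and Preliminaries

$N$ is the set of natural numbers, including $0$, and $\langle\cdot,\ldots,\cdot\rangle$ is a computable bijective coding of tuples of a given length. The symbol $\subset$ denotes proper inclusion, and "almost all" means all but finitely many. $W_0,W_1,\ldots$ is an acceptable numbering of the recursively enumerable (r.e.) sets, also called *languages*, and $e$ is a *grammar* for $W_e$. $K$ is an r.e. set whose complement is not r.e. A class $\{L_i\mid i\in N\}$ is an *indexed family* if $x\in L_i$ is decidable uniformly in $i$ and $x$.

A *text* $T$ is an infinite sequence of numbers and pause symbols $\#$, and $T[n]$ is its initial segment of length $n$. The letters $\sigma,\tau$ denote finite sequences of this kind. The *content* of a sequence is the set of numbers in it. A text is *for* $S$ if its content is $S$. A sequence is *over* $S$ if its content is a subset of $S$. Every finite sequence over $S$ extends to a text for $S$.

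A *learner* $\mathbf M$ is an algorithm, possibly partial, mapping finite sequences to grammars or to the symbol "?". Its *conjecture* on $\sigma$ is the language $W_{\mathbf M(\sigma)}$. Any assertion about this conjecture includes the assertion that $\mathbf M(\sigma)$ is a grammar. We fix a list $\mathbf M_0,\mathbf M_1,\ldots$ of all learners.

We describe our learners by their conjectures. A grammar is always computed from the finitely many parameters in the description, so it stabilizes when they do.

**Definition 1** [Gol67, CL82, OW82]

(a) $\mathbf M$ **TxtEx**-*identifies* $L$ iff, on every text for $L$, its outputs converge to a grammar for $L$.

(b) $\mathbf M$ **TxtBc**-*identifies* $L$ iff, on every text for $L$, almost all its conjectures equal $L$.

In either sense, a learner identifies a class if it identifies each member. The name of a criterion also denotes the collection of classes that some learner identifies under that criterion.

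We use the locking argument in the following form.

**Lemma 2** (after [BB75]) *Let $S\subseteq N$. Suppose that a property $P$ holds for almost all initial segments of every text for $S$. Then there is a $\sigma$ over $S$ such that $P$ holds for every finite extension of $\sigma$ over $S$.*

PROOF. Suppose not, and fix a text $T$ for $S$. Let $\sigma_0$ be empty, and let $\sigma_{n+1}$ be an extension of $\sigma_nT(n)$ over $S$ for which $P$ fails. Then $\bigcup_n\sigma_n$ is a text for $S$ on which $P$ fails infinitely often. ∎

**Corollary 3** *Suppose that, on every text for $S$, almost all conjectures of $\mathbf M$ contain $S$. Then there is a finite $F\subseteq S$ such that every $X$ with $F\subseteq X\subseteq S$ has a text on which almost all conjectures of $\mathbf M$ contain $S$.*

PROOF. Apply Lemma 2 to the property $S\subseteq W_{\mathbf M(\tau)}$ of $\tau$. Put $F=\mathrm{content}(\sigma)$, and extend $\sigma$ to a text for $X$. ∎

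## 3 Sublanguage Learning: Definitions and Separations

We first recall the models. Given a class $\mathcal L$, a *cover* of a set $S$ is a member of $\mathcal L$ containing $S$, and $S$ is *covered* if it has a cover. A cover of $S$ is *minimal* if it properly contains no cover of $S$.

**Definition 4** [JK08] Let $S$ be covered. A language $H\supseteq S$ is

- **Sub**-*correct* for $S$ if it is contained in every cover of $S$;
- **MWSub**-*correct* for $S$ if it is contained in some minimal cover of $S$;
- **WSub**-*correct* for $S$ if it is contained in some cover of $S$.

Let $\mathbf J\in\{\mathbf{Sub},\mathbf{MWSub},\mathbf{WSub}\}$.

(a) $\mathbf M$ **AllJEx**-*identifies* $\mathcal L$ iff, on every text for a covered set $S$, it converges to a grammar for a language that is $\mathbf J$-correct for $S$.

(b) $\mathbf M$ **AllJBc**-*identifies* $\mathcal L$ iff, on every text for a covered set $S$, almost all its conjectures are $\mathbf J$-correct for $S$.

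For $\mathbf J=\mathbf{WSub}$, the learner must in addition **TxtEx**-identify $\mathcal L$ in (a), and **TxtBc**-identify $\mathcal L$ in (b). With **Inf** in place of **All**, only infinite sets $S$ are considered. The prefix **Res** requires that, on each text considered, almost all conjectures belong to $\mathcal L$.

The five parts of the following theorem are Theorems 10, 11, 12, 13 and 16 of [JK08], in that order.

**Theorem 5**

*(a)* $\mathbf{AllSubEx}-\mathbf{ResInfWSubBc}\neq\emptyset$.

*(b)* $\mathbf{ResAllMWSubEx}-\mathbf{InfSubBc}\neq\emptyset$.

*(c)* $\mathbf{ResAllWSubEx}-\mathbf{InfMWSubBc}\neq\emptyset$.

*(d)* $\mathbf{ResInfSubEx}-\mathbf{AllWSubBc}\neq\emptyset$.

*(e)* $\mathbf{ResAllSubBc}-\mathbf{TxtEx}\neq\emptyset$.

We begin with **Res**. A learner confined to the class may have to decide whether an unseen point belongs to the target, while other learners can wait for the point to appear.

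PROOF OF (a). Let $C_i=\{\langle i,x\rangle\mid x>0\}$, and let $\mathcal L=\{L_i\mid i\in N\}$, where

$$
L_i=\begin{cases}C_i\cup\{\langle i,0\rangle\},&\text{if }\mathbf M_i\ \mathbf{TxtBc}\text{-identifies }C_i;\\ C_i,&\text{otherwise.}\end{cases}
$$

Consider the learner that conjectures $\emptyset$ until a first datum $\langle i,x\rangle$ appears. From then on it conjectures $C_i\cup\{\langle i,0\rangle\}$ if it has seen $\langle i,0\rangle$, and $C_i$ if it has not. It is correct on the empty set. On a nonempty $S\subseteq L_i$ it converges to $C_i\cup S$, which lies within $L_i$, the only cover of $S$. Thus $\mathcal L\in\mathbf{AllSubEx}$.

Suppose $\mathbf M_i$ **ResInfWSubBc**-identifies $\mathcal L$. The only cover of the infinite set $C_i$ is $L_i$. So, on every text for $C_i$, almost all conjectures of $\mathbf M_i$ equal $L_i$. Hence $\mathbf M_i$ **TxtBc**-identifies $C_i$ iff $L_i=C_i$, contrary to the definition of $L_i$. ∎

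Next we separate the three notions of correctness. The two witnesses differ in just one language.

PROOF OF (b) AND (c). Let $E$ be the set of even numbers. Put $Y=E$ for (b) and $Y=N$ for (c), and let

$$
Z_n=(E-\{2n\})\cup\{2n+1\},\qquad \mathcal L=\{Y\}\cup\{Z_n\mid n\in N\}.
$$

On input $\sigma$, the learner conjectures $Z_n$ if $2n+1\in\mathrm{content}(\sigma)\subseteq Z_n$. At most one $n$ qualifies; if none does, it conjectures $Y$. On a text for a covered set $S$, it therefore converges to $Z_n$ if $2n+1\in S\subseteq Z_n$, and to $Y$ if there is no such $n$.

This limit is a cover of $S$. That is clear for $Y=N$. For $Y=E$, it holds because a covered set containing $2n+1$ lies within $Z_n$. Moreover, the limit equals $S$ when $S\in\mathcal L$. Thus $\mathcal L\in\mathbf{ResAllWSubEx}$. For $Y=E$ the members of $\mathcal L$ are pairwise incomparable, so every cover is minimal and $\mathcal L\in\mathbf{ResAllMWSubEx}$.

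Suppose $\mathbf M$ **InfSubBc**-identifies $\mathcal L$ in case (b), or **InfMWSubBc**-identifies $\mathcal L$ in case (c). As $E$ is infinite and covered, Corollary 3 applies to it and gives a finite set $F$. Choose $n$ with $2n\notin F$. Then the infinite set $X=E-\{2n\}\subseteq Z_n$ has a text on which almost all conjectures of $\mathbf M$ contain $E$.

Such conjectures are not correct for $X$. In case (b), they do not lie within the cover $Z_n$. In case (c), the only member of $\mathcal L$ containing them is $N$, which is not a minimal cover because $X\subseteq Z_n\subset N$. ∎

Every covered set in these two classes has a minimal cover, so (c) does not exploit a lack of minimal covers.

To separate **Inf** from **All**, we use languages that can be recognized from any infinite part.

PROOF OF (d). Let

$$
V_{i,n}=\{\langle i,0,x\rangle\mid x<n\}\cup\{\langle i,n,x\rangle\mid x\in N\},
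$$

and let $\mathcal L=\{V_{i,n_i}\mid i\in N\}$, with the numbers $n_i$ chosen below.

The learner conjectures $\emptyset$ until a datum appears. Afterwards it conjectures $V_{i,n}$, where $i$ is the first coordinate of the first datum and $n$ is the largest middle coordinate seen. An infinite subset of $V_{i,n_i}$ contains a triple with middle coordinate $n_i$, and none with a larger one. So the learner converges to $V_{i,n_i}$, the only cover of that subset. Thus $\mathcal L\in\mathbf{ResInfSubEx}$ for every choice of the $n_i$.

We now choose $n_i$ so that $\mathbf M_i$ does not **AllWSubBc**-identify $\mathcal L$.

*Case 1:* $\mathbf M_i$ does not **TxtBc**-identify $V_{i,0}$. Take $n_i=0$. Then $\mathbf M_i$ fails on a member of $\mathcal L$.

*Case 2:* $\mathbf M_i$ **TxtBc**-identifies $V_{i,0}$. By Corollary 3, some finite $F\subseteq V_{i,0}$ has a text on which almost all conjectures of $\mathbf M_i$ contain $V_{i,0}$. Take $n_i>0$ so large that $F\subseteq V_{i,n_i}$. Then $F$ is covered, but no member of $\mathcal L$ contains $V_{i,0}$. So $\mathbf M_i$ fails on this text. ∎

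For the last part, a classical example from [OSW86] suffices.

PROOF OF (e). Let $\mathcal L=\{K\cup\{x\}\mid x\in N\}$, and note that $K\in\mathcal L$. On input $\sigma$, the learner conjectures $K\cup\mathrm{content}(\sigma)$. A covered set $S$ has at most one element outside $K$. Hence, on a text for $S$, almost all conjectures equal $K\cup S$. This language belongs to $\mathcal L$ and lies within every cover of $S$. Thus $\mathcal L\in\mathbf{ResAllSubBc}$.

Suppose $\mathbf M$ **TxtEx**-identifies $\mathcal L$. Apply Lemma 2 to $K$ and the property that $\mathbf M$ repeats the grammar it output one step earlier. We obtain a $\sigma$ over $K$ such that $\mathbf M$ outputs the same grammar $e$ on all extensions of $\sigma$ over $K$. Since $\sigma$ extends to a text for $K$, we have $W_e=K$. Now

$$
x\notin K\iff \mathbf M\text{ outputs a grammar other than }e\text{ on some extension of }\sigma\text{ over }K\cup\{x\}.
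$$

Indeed, for $x\in K$ there is no such extension, by the choice of $\sigma$. For $x\notin K$ there is one, since $\mathbf M$ identifies $K\cup\{x\}\neq W_e$. The right-hand side is an r.e. condition on $x$, so the complement of $K$ is r.e., a contradiction. ∎

On covered data, every conjecture of the learners in (a)–(d) contains the data seen so far. So the above proofs also give the versions for consistent learners noted after Theorems 10–13 of [JK08]. The conjectures of the learner in (a) only grow, which gives the strong-monotonic version, Theorem 30 of [JK08], as well.

## 4 A Characterization

For a set $S$, let $\mathrm{Min}_{\mathcal L}(S)$ be the cover of $S$ that is contained in all covers of $S$, if there is one.

The first assertion below is Theorem 19 of [JK08]. The proof there derives condition (c) from a result on changing the hypothesis space, and then builds a learner out of (c). Both steps can be avoided by a learner that simply counts elements.

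**Theorem 6** *Let $\mathcal L=\{L_i\mid i\in N\}$ be an indexed family. Then $\mathcal L\in\mathbf{ResAllSubEx}$ iff the following conditions hold.*

*(a) $\mathcal L\in\mathbf{TxtEx}$.*

*(b) The intersection of any nonempty subclass of $\mathcal L$ belongs to $\mathcal L$.*

*(c) From a finite covered set $S$, one can compute in the limit an $i$ with $L_i=\mathrm{Min}_{\mathcal L}(S)$.*

*(d) Every infinite covered set $S$ has a finite subset $F$ with $\mathrm{Min}_{\mathcal L}(F)=\mathrm{Min}_{\mathcal L}(S)$.*

*Moreover, (b) and (d) together imply (a) and (c).*

PROOF. We show that learnability implies (b) and (d), and that these two conditions imply learnability, (a) and (c).

Suppose $\mathbf M$ **ResAllSubEx**-identifies $\mathcal L$. By definition, on every text for a covered set $S$ it converges to a grammar for $\mathrm{Min}_{\mathcal L}(S)$, which therefore exists. If $S$ is the intersection of a nonempty subclass, then $\mathrm{Min}_{\mathcal L}(S)$ lies within each member of that subclass, and so equals $S$. This gives (b). For any covered $S$, Corollary 3 gives a finite $F$ with $F\subseteq S\subseteq\mathrm{Min}_{\mathcal L}(F)$. Then $F$ and $S$ have the same covers, which gives (d).

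Now assume (b) and (d). By (b), $\mathrm{Min}_{\mathcal L}(S)$ exists for every covered $S$. On input $T[n]$, call $i\le n$ a *candidate* if $\mathrm{content}(T[n])\subseteq L_i$. The learner selects the candidate $i$ for which $L_i\cap\{0,\ldots,n\}$ has the fewest elements, taking the least such $i$ in a tie and $i=0$ if there is no candidate. It conjectures $L_i$.

Let $T$ be a text for a covered set $S$, and let $k$ be least with $L_k=\mathrm{Min}_{\mathcal L}(S)$. Choose a finite $F\subseteq S$ with $\mathrm{Min}_{\mathcal L}(F)=L_k$, using (d) if $S$ is infinite and $F=S$ otherwise. Let $n\ge k$ be so large that $F\subseteq\mathrm{content}(T[n])$ and each $L_i$ with $i<k$ differs from $L_k$ on $\{0,\ldots,n\}$.

Then $k$ is a candidate, and every candidate $i$ satisfies $L_k\subseteq L_i$. For a candidate $i<k$, this inclusion is proper on $\{0,\ldots,n\}$. So the learner selects $k$ for all such $n$, and $\mathcal L\in\mathbf{ResAllSubEx}$. Taking $S\in\mathcal L$ gives (a). Running the learner on a list of a finite set $S$, followed by pauses, gives (c). ∎

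## 5 Conclusion

The five separations of Jain and Kinber follow from four small constructions and the locking argument. The witnesses in Theorem 5(a)–(d) consist of infinite recursive languages, and none of the witnesses encodes its own grammars. For indexed families, **ResAllSubEx** is characterized by two purely set-theoretic conditions. We have not revisited the other results of [JK08], such as those on mind changes and on the **WSub** models for indexed families. It would be interesting to know whether a comparably simple learner leads to the characterization of **ResAllMWSubEx** asked for there.

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[CL82] J. Case and C. Lynes. Machine inductive inference and language identification. In *Proceedings of ICALP 1982*, volume 140 of *Lecture Notes in Computer Science*, pages 107–115. Springer-Verlag, 1982.

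[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JK08] S. Jain and E. Kinber. Learning and extending sublanguages. *Theoretical Computer Science*, 397(1–3):233–246, 2008. Preliminary version in *Proceedings of ALT 2006*.

[JKW04] S. Jain, E. Kinber, and R. Wiehagen. Learning all subfunctions of a function. *Information and Computation*, 192(2):185–215, 2004.

[KM24] J. Kleinberg and S. Mullainathan. Language generation in the limit. arXiv:2404.06757, 2024.

[KW25] J. Kleinberg and F. Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295, 2025.

[KY95] S. Kobayashi and T. Yokomori. On approximately identifying concept classes in the limit. In *Proceedings of ALT 1995*, volume 997 of *Lecture Notes in Artificial Intelligence*, pages 298–312. Springer-Verlag, 1995.

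[OSW86] D. Osherson, M. Stob, and S. Weinstein. *Systems that Learn: An Introduction to Learning Theory for Cognitive and Computer Scientists*. MIT Press, 1986.

[OW82] D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.
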